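\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Nonparametric Exploratory Hierarchical Factor Analysis\\ of Item Response Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical factor models describe tests whose items measure broad and narrow traits at once. The existing theory for learning an unknown hierarchy assumes linear loadings, orthogonal factors and a fixed number of continuous responses. We show that the hierarchy can be learned from binary or ordinal responses without a parametric model. The item response functions are unknown Lipschitz functions, the factors may be dependent and have an unknown distribution, and a general factor need not exist. The main requirement is that, within each lowest-level group of items, a strict majority distinguishes any two profiles of the traits that the group measures. The groups must also exceed a size that does not depend on the number $J$ of items. First, for bounded depth, the hierarchy is identifiable and is recovered exactly, in polynomial time, from $O(\log J)$ respondents, even under small misspecification. Second, for bounded continuous factors, percentile scores on every factor can be learned up to reflection. Finally, we prove lower bounds. A majority cannot be relaxed to one half, no universal group size suffices, the order $\log J$ is optimal, and the exponent of the running time is optimal among statistical query algorithms up to a factor logarithmic in the depth.
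\end{abstract}

\section{Introduction}

Psychological and educational tests are often built so that each item reflects a narrow trait together with all the broader traits above it. The bi-factor model \citep{HS} and the hierarchical factor model \citep{SL,YTM} express this by requiring the item sets of any two factors to be nested or disjoint. When the nesting is unknown, it has to be inferred from the responses. This task is exploratory hierarchical factor analysis.

\citet{QCY} gave the first general theory for this task. For a linear model with orthogonal factors, they proved that the hierarchy is identifiable, and that a divide-and-conquer method is consistent provided that certain combinatorial optimization problems are solved exactly. Their discussion names four matters outside this theory: correlated factors, the absence of a general factor, a growing number of items, and categorical responses. Behind these lies a more basic question. Their identification argument rests on the ranks of blocks of a covariance matrix, and these rank constraints generally fail when item response functions are nonlinear. Is the hierarchy a feature of the response distribution itself, or only of the linear model fitted to it?

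We show that, for tests with enough sufficiently varied items, it is a feature of the distribution and can be learned in polynomial time. The result covers all four settings at once, and assumes no link function, linear predictor or family of factor distributions. The method replaces rank by predictability. A factor's items are recognized by what they can predict almost perfectly, which distinguishes a shared factor from a correlation between different factors. In particular, the method decides whether there is a general factor. We also show how to score respondents on each factor, and we prove lower bounds for the main requirements.

The closest work is \citet{QCY}. Their theory allows as few as three items per factor and is not contained in ours; Theorem~\ref{thm:lower}(b) shows that no such fixed number suffices for nonparametric binary items. For categorical responses, \citet{Fang} and \citet{CX} study identifiability when the structure and the link are given. Nonparametric item response theory provides results for one trait \citep{Douglas} and for approximate simple structure \citep{ZS}. Results for nonlinear factor models use items that depend on a single factor \citep{MK,KZ}, or auxiliary variables, or the condition that each factor is the only one shared by some set of items \citep{Zheng}. In a hierarchy, the first and last of these fail for every factor that has a parent. \citet{Kong} and \citet{Yao} identify shared latent variables at the population level under invertibility assumptions that binary responses do not satisfy.

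Several ideas are borrowed. Predicting an item from the other items goes back to \citet{Guttman}. Defining what two sources share through common functions is due to \citet{GK}. Our majority condition is a nonlinear relative of the complement property of \citet{BCE}. Searching over small sets of variables with a logarithmic sample size follows work on Markov random fields \citep{BMS}.

Section~\ref{sec:main} presents the model, the method and its guarantees. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Nonparametric Exploratory Hierarchical Factor Analysis}\label{sec:main}

\subsection{Model and Identifiability}

There are $J$ items and $K$ real-valued factors $F=(F_1,\dots,F_K)$. Factor $k$ is attached to a nonempty set of items $v_k$. The sets are distinct, and they form a \emph{hierarchy} if the following constraints hold.
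\begin{enumerate}
\item[C1.] The maximal sets partition $\{1,\dots,J\}$.
\item[C2.] Any two sets are nested or disjoint. If $v_l\subsetneq v_k$, then $k$ is an \emph{ancestor} of $l$. If no other set lies between them, $l$ is a \emph{child} of $k$.
\item[C3.] If $k$ has children, then their item sets partition $v_k$. In particular, there are at least two of them.
\end{enumerate}
These are the structural constraints of \citet{QCY}, except that C1 does not require a general factor. A factor without children is a \emph{leaf}. The \emph{lineage} of a leaf $\ell$ is $I_\ell=\{k:v_\ell\subseteq v_k\}$, and we write $\Theta_\ell=(F_k)_{k\in I_\ell}$. The number of layers is $\max_\ell|I_\ell|$.

Given $F$, the responses $X_1,\dots,X_J\in\{0,1\}$ are independent, with
\begin{equation}\label{eq:model}
\PP(X_j=1\mid F)=Y_j=f_j(\Theta_\ell),\qquad j\in v_\ell,\quad \ell\text{ a leaf}.
\end{equation}
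The hierarchy, the number $K$, the functions $f_j$ and the law of $F$ are all unknown. Likert and other bounded responses reduce to this case. Rescale the response to $[0,1]$, let $f_j$ be its conditional mean, and replace the response by a Bernoulli draw with that response as its success probability.

We write $\|\cdot\|$ for the maximum norm, $X_S=(X_j)_{j\in S}$, and $F_{-k}$ for $F$ without $F_k$. Let $\Lip(M)$ be the set of $M$-Lipschitz functions from a Euclidean space into $[0,1]$. The error of the best predictor of $U$ from $Z$ is
\[
e(U\mid Z)=\min_h\E\{U-h(Z)\}^2=\E\Var(U\mid Z).
\]
Fix constants $T\ge1$, $L\ge2$ and $0<\gamma\le1$. Let $\nu(M,\eta)$ be the smallest even integer that is at least $64L^3M^2\eta^{-1}(T+1)\log(24L^4M/\eta)$, and put
\begin{equation}\label{eq:const}
\varepsilon=\gamma^2/200,\qquad n=\nu(L,\varepsilon),\qquad n'=\nu(nL^2,\varepsilon),\qquad m=n+n'.
\end{equation}
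The integers $n,n',m$ are polynomial in $T$, $L$ and $1/\gamma$, and do not depend on $J$ or $K$. For fixed $L$ and $\gamma$, we have $n=O(T)$.

\begin{condition}[Majority]\label{c:maj}
Every $f_j$ belongs to $\Lip(L)$. For each leaf $\ell$ there is a set $\Omega_\ell\subseteq[-L,L]^{I_\ell}$ with $\PP(\Theta_\ell\notin\Omega_\ell)\le\varepsilon$ such that, for any $\theta,\theta'\in\Omega_\ell$, at least a fraction $1/2+1/L$ of the items $j\in v_\ell$ satisfy
\begin{equation}\label{eq:sens}
|f_j(\theta)-f_j(\theta')|\ge\|\theta-\theta'\|/L .
\end{equation}
\end{condition}

\begin{condition}[Separation]\label{c:sep}
\leavevmode
\begin{enumerate}
\item[(a)] For each leaf $\ell$ and each $j\in v_\ell$, $e(Y_j\mid F_{-\ell})\ge\gamma$.
\item[(b)] For each non-leaf $k$, some $u_k\in\Lip(L)$ satisfies $e(u_k(F_k)\mid F_{-k})\ge\gamma$.
\item[(c)] For distinct leaves $\ell,\ell'$, any $M\ge1$ and any $g\in\Lip(M)$, some $g_0\in\Lip(LM)$ satisfies
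\[
e(g(\Theta_\ell)\mid\Theta_{\ell'})\ge\gamma\,\E\{g(\Theta_\ell)-g_0(F_{I_\ell\cap I_{\ell'}})\}^2 .
\]
Here $g_0$ is a constant if $I_\ell\cap I_{\ell'}$ is empty.
\end{enumerate}
\end{condition}

\begin{condition}[Size]\label{c:size}
There are at most $T$ layers, and every leaf has at least $n'$ items.
\end{condition}

\begin{theorem}\label{thm:id}
Let two models of the form \eqref{eq:model} satisfy Conditions~\ref{c:maj}--\ref{c:size}. If their response distributions are within total variation distance $\varepsilon$ on every set of at most $m$ items, then they have the same number of factors and the same hierarchy.
\end{theorem}

\begin{remark}
In Condition~\ref{c:maj}, the majority may depend on the pair $(\theta,\theta')$. The condition asks the items of a leaf to weigh their factors in varied ways, much as \citet{QCY} exclude proportional loadings. Parts (a) and (b) of Condition~\ref{c:sep} say that each item depends on its leaf factor and that no factor is nearly a function of the others. Part (c) says that a smooth quantity almost shared by two lineages is almost a smooth function of their common ancestors.
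\end{remark}

The next result shows that the conditions cover the usual item factor models, including the probit and logistic bi-factor models \citep{GH} and graded response models with bounded thresholds.

\begin{proposition}\label{prop:ex}
Let $\kappa\ge1$, and suppose there are at most $T$ layers.
\begin{enumerate}
\item[(a)] Suppose any $2T$ or fewer factors have a joint density between $1/\kappa$ and $\kappa$ with respect to some product probability measure. Then Condition~\ref{c:sep}(c) holds for $\gamma\le\kappa^{-2}$. In particular, it always holds for independent factors.
\item[(b)] Suppose $F$ is centred normal with unit variances, and its covariance matrix has smallest eigenvalue at least $1/\kappa$. For $j\in v_\ell$, let $f_j(\theta)=G_j(\lambda_j^\top\theta)$, where $\|\lambda_j\|\le\kappa$, $|\lambda_{j\ell}|\ge1/\kappa$, and $\omega(|t|)\le G_j'(t)\le\kappa$ for a positive nonincreasing function $\omega$. Suppose that, for each leaf $\ell$ and each vector $x$, at least two thirds of the items of $v_\ell$ satisfy $|\lambda_j^\top x|\ge\|x\|/\kappa$. Then Conditions~\ref{c:maj} and~\ref{c:sep} hold with $L$ and $\gamma$ depending only on $(T,\kappa,\omega)$.
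\end{enumerate}
\end{proposition}

\subsection{Outline of the Method}

When the factors are dependent, all items may be correlated, and they may remain so given their common ancestors. The method therefore asks what can be predicted almost without error. It works from the bottom of the hierarchy.

The first stage finds the leaves. A \emph{half} of a set $S$ is a subset of size $|S|/2$. By the majority condition, every half of a typical set of $n$ items from a leaf measures the whole lineage. Each half therefore predicts the items of the other half nearly as well as possible. A set that meets two leaves cannot have this property, because one of its halves misses one of these leaves altogether.

The second stage compares leaves three at a time. Leaves $\ell$ and $\ell'$ have a common ancestor outside the lineage of $\ell''$ exactly when some score computed from $v_\ell$ is predictable from $v_{\ell'}$ but not from $v_{\ell''}$. The score uses $n$ items, whereas the predictors use $n'$ items. The larger size ensures that a failure of prediction reflects a missing factor and not merely less informative items.

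\subsection{Learning the Leaves and the Upper Layers}

Let $\hat e$ denote $e$ computed from the empirical distribution of $N$ response vectors. For an item $j$, let $\hat e_j$ be the minimum of $\hat e(X_j\mid X_W)$ over all sets $W$ of $n/2$ items with $j\notin W$. Such a set $W$ \emph{predicts} $j$ if
\[
\hat e(X_j\mid X_W)\le\hat e_j+\gamma/2 .
\]
The symbol $0$ denotes a dummy leaf with empty lineage. Algorithm~\ref{alg} gives the method.

\begin{algorithm}[ht]
\caption{Learning the hierarchy with error probability $\alpha$}\label{alg}
\begin{enumerate}
\item Accept a set $S$ of $n$ items if every half of $S$ predicts every item in the complementary half.
\item For each accepted $S$, let $\operatorname{cl}(S)$ be the set of items predicted by some half of $S$. Declare the maximal sets among the $\operatorname{cl}(S)$ to be the leaves.
\item Put $b=\lceil\log_2(4J/\alpha)\rceil$. From each leaf, draw $b$ \emph{short} sets of $n$ items and $b$ \emph{long} sets of $n'$ items, independently and uniformly. Let $\mathcal G_\ell$ consist of all scores $g=g(X_S)$ such that $S$ is a short set of $\ell$ and the values of $g$ are multiples of $\sqrt\varepsilon$ in $[0,1]$.
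\item For $g\in\mathcal G_\ell$ and $\ell'\ne\ell$, let $\rho(g,\ell')$ be the minimum of $\hat e(g\mid X_{S'})$ over the long sets $S'$ of $\ell'$. Let $\rho(g,0)$ be the empirical variance of $g$. Write $\ell'\succ_\ell\ell''$ if some $g\in\mathcal G_\ell$ satisfies
\[
\rho(g,\ell')\le22\varepsilon\qquad\text{and}\qquad\rho(g,\ell'')\ge\gamma/2 .
\]
\item Output the leaves. For each pair $\ell\ne\ell'$ with $\ell'\succ_\ell0$, also output the union of $v_\ell$ and all the sets $v_{\ell''}$, $\ell''\neq\ell$, for which $\ell'\succ_\ell\ell''$ fails.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Results}

Our main result allows the data to follow the model only approximately.

\begin{theorem}\label{thm:main}
Let a model of the form \eqref{eq:model} satisfy Conditions~\ref{c:maj}--\ref{c:size}. Let $P$ be any distribution on $\{0,1\}^J$ that is within total variation distance $\varepsilon$ of the model on every set of at most $m$ items. Let $0<\alpha<1$. Given
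\[
N\ge\varepsilon^{-2}\{m\log J+2^m+\log(2/\alpha)\}
\]
independent draws from $P$, Algorithm~\ref{alg} outputs exactly the hierarchy of the model with probability at least $1-\alpha$. It uses $O\{NJ^{n+1}\log^2(2/\alpha)\}$ operations, where the constant depends only on $(T,L,\gamma)$.
\end{theorem}

\begin{remark}
The number of factors may be proportional to $J$, and neither the number of children of a factor nor the ratio of leaf sizes needs to be bounded. The allowance for misspecification covers a fraction $\varepsilon$ of careless respondents. It also covers cross-loadings on all items simultaneously, provided each changes the response probability by at most $\varepsilon/m$.
\end{remark}

We next consider the factors themselves. A factor can be mixed with its ancestors without changing the hierarchy, so a normalization is needed. In the linear model, one takes each factor to be orthogonal to its ancestors. The nonparametric counterpart replaces each continuous factor by its conditional percentile given its ancestors \citep{Rosenblatt}. We assume that the conditions hold on this scale. Factors on different branches may still be dependent.

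\begin{condition}\label{c:unif}
Each factor is uniform on $[0,1]$ and independent of the vector of its ancestors. Condition~\ref{c:maj} holds with $\Omega_\ell=[0,1]^{I_\ell}$.
\end{condition}

\begin{theorem}\label{thm:score}
For every $\delta>0$ there are constants $n_1$ and $C$, depending only on $(T,L,\gamma,\delta)$, and a polynomial-time method with the following property. Suppose Conditions~\ref{c:maj}--\ref{c:unif} hold and every leaf has at least $n_1$ items. Given $N\ge C\log(2J/\alpha)$ independent draws from the model, with probability at least $1-\alpha$ the method returns the hierarchy and scoring rules $\xi_k:\{0,1\}^J\to[0,1]$ such that
\[
\min\bigl\{\E|\xi_k(X)-F_k|,\ \E|1-\xi_k(X)-F_k|\bigr\}\le\delta\qquad\text{for all }k.
\]
The expectations refer to a new respondent.
\end{theorem}

The reflection in Theorem~\ref{thm:score} corresponds to the sign flip of a column of loadings in the linear model.

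\section{Lower Bounds}\label{sec:lower}

A \emph{statistical query algorithm} with tolerance $\tau$ \citep{Kearns} accesses the data by asking for expectations of functions $\{0,1\}^J\to[0,1]$. Each answer may contain an arbitrary error of at most $\tau$. Algorithm~\ref{alg} can be run in this way by asking for cell probabilities. For fixed $L$, $\gamma$ and $\alpha$, it needs $J^{O(T)}$ queries and a tolerance that does not depend on $J$.

\begin{theorem}\label{thm:lower}
In parts (a), (c) and (d), take $L=48$ and $\gamma=1/16$.
\begin{enumerate}
\item[(a)] If the fraction $1/2+1/L$ in Condition~\ref{c:maj} is replaced by $1/2$, then two different hierarchies can give the same response distribution. This happens with two layers, independent factors and arbitrarily large leaves.
\item[(b)] For every $q$, there are two models with at most two layers and $q$ items per leaf that satisfy Conditions~\ref{c:maj} and~\ref{c:sep} for some $(L,\gamma)$ and have the same response distribution, although only one has a general factor.
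\item[(c)] Let $J\ge2n'+2$. Any method that recovers the hierarchy with probability at least $1/2$ under Conditions~\ref{c:maj}--\ref{c:size} needs $N\ge\frac12\log\lfloor J/2\rfloor-\log2$.
\item[(d)] For every sufficiently large $T$ there is $c_T>0$ such that the following holds for infinitely many $J$. Any statistical query algorithm with tolerance $\tau$ that recovers the hierarchy with probability at least $2/3$ under Conditions~\ref{c:maj}--\ref{c:size} needs at least $c_T\tau^2J^{T/(4\log T)}$ queries, even if the factors are independent.
\end{enumerate}
\end{theorem}

\section{Discussions}\label{sec:disc}

For long tests with varied items, the factor hierarchy is determined by the responses without a parametric model, and logarithmically many respondents suffice to find it. Theorems~\ref{thm:id} and~\ref{thm:main} also hold, with the same proofs, when each $F_k$ is a vector and $T$ bounds the dimension of each $\Theta_\ell$.

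The constants in \eqref{eq:const} are far too large for Algorithm~\ref{alg} to be used as written, and the algorithm needs values of $T$, $L$ and $\gamma$. The hard instances in Theorem~\ref{thm:lower}(d) use nonmonotone items. We do not know whether monotone items permit a running time whose exponent is independent of the depth. We have also proved Theorem~\ref{thm:score} only under the boundedness in Condition~\ref{c:unif}, whereas Theorem~\ref{thm:main} covers normal factors.

The proportional loadings of \citet{SL} violate Condition~\ref{c:maj} for their hierarchy. This exclusion cannot be avoided once factors may be dependent. All items of a leaf then depend on a single linear combination of the factors, so the model is also a one-layer model with correlated factors.

\appendix
\section*{Appendix}

Section~\ref{app:main} proves Theorems~\ref{thm:id} and~\ref{thm:main}. Sections~\ref{app:ex}, \ref{app:score} and~\ref{app:lower} prove Proposition~\ref{prop:ex}, Theorem~\ref{thm:score} and Theorem~\ref{thm:lower}, respectively.

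\section{Proofs of Theorems~\ref{thm:id} and~\ref{thm:main}}\label{app:main}

We use four elementary facts.
\begin{enumerate}
\item[(E1)] The map $U\mapsto e(U\mid Z)^{1/2}$ is a seminorm bounded by the $L^2$ norm.
\item[(E2)] If $U$ and $Z'$ are conditionally independent given $Z$, then $e(U\mid Z')\ge e(U\mid Z,Z')=e(U\mid Z)$.
\item[(E3)] For $U\in[0,1]$, changing the law of $(U,Z)$ by $\eta$ in total variation changes $e(U\mid Z)$ by at most $\eta$. This holds because predictors may be restricted to $[0,1]$.
\item[(E4)] Let $g=g(X_S)$ and $\bar g=\E(g\mid F)$. By conditional independence, $g-\bar g$ is orthogonal to every square-integrable function of $F$ and the responses outside $S$. Hence, if $S'\cap S=\emptyset$,
\[
e(g\mid X_{S'})=\E(g-\bar g)^2+e(\bar g\mid X_{S'}).
\]
\end{enumerate}

Call a set $S\subseteq v_\ell$ \emph{$(M,\eta)$-accurate} if $e(u(\Theta_\ell)\mid X_W)\le3\eta$ for every half $W$ of $S$ and every $u\in\Lip(M)$. The same bound then holds with $S$ in place of $W$.

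\begin{lemma}\label{lem:acc}
Let $M\ge1$, $0<\eta<1$ and $\nu=\nu(M,\eta)$. Suppose that $|I_\ell|\le T$, $|v_\ell|\ge\nu$, and Condition~\ref{c:maj} holds with $\eta$ in place of $\varepsilon$. Then a uniformly random subset $S\subseteq v_\ell$ of size $\nu$ is $(M,\eta)$-accurate with probability at least $1/2$.
\end{lemma}

\begin{proof}
Put $r=\sqrt\eta/M$, $s=r/(8L^3)$ and $Q=24L^4M/\eta$. Cover $[-L,L]^{I_\ell}$ by cubes of side $s$, and choose a point of $\Omega_\ell$ in each cube that meets it. This gives an $s$-net $\mathcal N\subseteq\Omega_\ell$ with $|\mathcal N|\le(3L/s)^T\le Q^T$.

Fix two net points. By the inequality of \citet{Hoeffding} for sampling without replacement, fewer than $\{1/2+1/(2L)\}\nu$ items of $S$ satisfy \eqref{eq:sens} with probability at most $\exp\{-\nu/(2L^2)\}$. We have $Q^{2T}\exp\{-\nu/(2L^2)\}\le1/2$. So, with probability at least $1/2$, this happens for no pair. Fix such an $S$ and a half $W$. For each pair, at least $\nu/(2L)$ items of $W$ satisfy \eqref{eq:sens}. Writing $f=(f_j)_{j\in W}$ and $|\cdot|_2$ for the Euclidean norm, we obtain
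\begin{equation}\label{eq:net}
|f(\theta_1)-f(\theta_0)|_2^2\ge\frac{\nu}{2L^3}\|\theta_1-\theta_0\|^2,\qquad\theta_0,\theta_1\in\mathcal N .
\end{equation}

Let $\hat\theta$ minimize $|X_W-f(\cdot)|_2$ over $\mathcal N$. Condition on $\Theta_\ell=\theta\in\Omega_\ell$, and choose $\theta_0\in\mathcal N$ within $s$ of $\theta$. Take $\theta_1\in\mathcal N$ with $\|\theta_1-\theta_0\|\ge r/2$, and set $a=f(\theta_1)-f(\theta_0)$. By \eqref{eq:net} and the Lipschitz bound,
\[
|a|_2^2\ge\frac{\nu r^2}{8L^3},\qquad |f(\theta)-f(\theta_0)|_2^2\le\frac{\nu L^2s^2}{2}\le\frac{|a|_2^2}{16}.
\]
If $\hat\theta=\theta_1$, then $a^\top\{X_W-f(\theta_0)\}\ge|a|_2^2/2$, and therefore $a^\top\{X_W-f(\theta)\}\ge|a|_2^2/4$. By Hoeffding's inequality, this has conditional probability at most
\[
\exp(-|a|_2^2/8)\le\exp\{-\nu r^2/(64L^3)\}\le Q^{-T-1}.
\]
A union bound over $\theta_1$ shows that $\|\hat\theta-\theta\|\le r/2+s\le r$, except with conditional probability $1/Q\le\eta$. Thus $\PP(\|\hat\theta-\Theta_\ell\|>r)\le2\eta$. For $u\in\Lip(M)$, it follows that $\E\{u(\Theta_\ell)-u(\hat\theta)\}^2\le M^2r^2+2\eta=3\eta$.
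\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sampling error.} There are at most $J^m$ sets of $\min(m,J)$ items, and each determines at most $2^{2^m}$ events. By Hoeffding's inequality, the empirical law is within total variation distance $\varepsilon$ of $P$ on all these sets, except with probability $J^m2^{2^m}\exp(-2N\varepsilon^2)\le\alpha/2$. We work on this event. Every quantity $\hat e$ in the algorithm involves at most $m$ items. By (E3), it is within $2\varepsilon$ of the corresponding quantity $e$ under the model. The same holds for the empirical variances.

\emph{The leaves.} By Lemma~\ref{lem:acc}, each leaf contains an $(L,\varepsilon)$-accurate set of size $n$. Let $j\in v_\ell$ and $\sigma_j^2=\E(X_j-Y_j)^2$. By (E4),
\[
e(X_j\mid X_W)=\sigma_j^2+e(Y_j\mid X_W)\qquad\text{whenever }j\notin W.
\]
An accurate set in $v_\ell$ has a half that avoids $j$, so $\sigma_j^2-2\varepsilon\le\hat e_j\le\sigma_j^2+5\varepsilon$. Since $7\varepsilon<\gamma/2$, two conclusions follow.
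\begin{enumerate}
\item[(i)] If $W$ is a half of an accurate set in $v_\ell$ and $j\notin W$, then $\hat e(X_j\mid X_W)\le\sigma_j^2+5\varepsilon\le\hat e_j+7\varepsilon$. So $W$ predicts $j$.
\item[(ii)] If $W\cap v_\ell=\emptyset$, then $X_W$ and $F$ are conditionally independent given $F_{-\ell}$. By (E2) and Condition~\ref{c:sep}(a), $\hat e(X_j\mid X_W)\ge\sigma_j^2+\gamma-2\varepsilon\ge\hat e_j+\gamma-7\varepsilon$. So $W$ does not predict $j$.
\end{enumerate}
Suppose a set $S$ of $n$ items meets two or more leaves. One of these leaves contains at most $n/2$ items of $S$, so some half of $S$ avoids it. By (ii), $S$ is not accepted. Every accepted set therefore lies in a single leaf, and by (ii) so does its closure. By (i), an accurate set in $v_\ell$ is accepted and has closure $v_\ell$. Hence Step 2 finds exactly the leaves.

\emph{The upper layers.} By Lemma~\ref{lem:acc}, except with probability $2J2^{-b}\le\alpha/2$, every leaf has an $(L,\varepsilon)$-accurate short set and an $(nL^2,\varepsilon)$-accurate long set. On this event we claim that, for $\ell',\ell''\ne\ell$, with $\ell''=0$ allowed,
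\begin{equation}\label{eq:triple}
\ell'\succ_\ell\ell''\quad\Longleftrightarrow\quad I_\ell\cap I_{\ell'}\not\subseteq I_{\ell''}.
\end{equation}
When $\ell''=0$, its long sets are read as empty in what follows.

Suppose first that some $k\in I_\ell\cap I_{\ell'}$ is not in $I_{\ell''}$. Then $k$ is not a leaf. Put $U=u_k(F_k)$. Take an accurate short set $S$ of $\ell$, and round $\E(U\mid X_S)$ down to a multiple of $\sqrt\varepsilon$. The resulting $g\in\mathcal G_\ell$ is within $(\sqrt3+1)\sqrt\varepsilon$ of $U$ in $L^2$. For an accurate long set $S'$ of $\ell'$, (E1) gives
\[
e(g\mid X_{S'})\le(2\sqrt3+1)^2\varepsilon\le20\varepsilon .
\]
So $\rho(g,\ell')\le22\varepsilon$. For every long set $S''$ of $\ell''$, (E2) and Condition~\ref{c:sep}(b) give $e(U\mid X_{S''})\ge\gamma$. Since $\varepsilon\le\gamma/200$,
\[
\rho(g,\ell'')\ge\{\sqrt\gamma-(\sqrt3+1)\sqrt\varepsilon\}^2-2\varepsilon\ge\gamma/2 .
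\]
Thus $\ell'\succ_\ell\ell''$.

Suppose next that $I_\ell\cap I_{\ell'}\subseteq I_{\ell''}$, and let $g\in\mathcal G_\ell$ satisfy $\rho(g,\ell')\le22\varepsilon$. Then $e(g\mid X_{S'})\le24\varepsilon$ for some $S'\subseteq v_{\ell'}$. The total variation distance between two products of Bernoulli laws is at most the sum of the absolute differences of their parameters. Hence $\bar g=\E(g\mid F)$ is a function of $\Theta_\ell$ in $\Lip(nL)$. Apply Condition~\ref{c:sep}(c) to $\bar g$ to obtain a function $g_0\in\Lip(nL^2)$ of $F_{I_\ell\cap I_{\ell'}}$. By (E4) and (E2),
\[
24\varepsilon\ge\E(g-\bar g)^2+e(\bar g\mid\Theta_{\ell'})\ge\E(g-\bar g)^2+\gamma\E(\bar g-g_0)^2\ge\gamma\E(g-g_0)^2 .
\]
Now $g_0$ is a function of $\Theta_{\ell''}$, and is constant if $\ell''=0$. So an accurate long set $S''$ of $\ell''$ gives $e(g_0\mid X_{S''})\le3\varepsilon$. By (E1),
\[
\rho(g,\ell'')\le2(24\varepsilon/\gamma+3\varepsilon)+2\varepsilon\le0.28\gamma<\gamma/2 .
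\]
This proves \eqref{eq:triple}.

By \eqref{eq:triple}, $\ell'\succ_\ell0$ holds exactly when $\ell$ and $\ell'$ have a common ancestor. In that case, Step 5 outputs the item set of their lowest common ancestor. By C3, every non-leaf is the lowest common ancestor of some pair of leaves. The output is therefore the true hierarchy.

\emph{Running time.} Steps 1 and 2 take $O(NJ^{n+1})$ operations; the maximal closures are found by keeping, for each item, the largest closure that contains it. Steps 3--5 take $O(NJ^2b^2+J^3b)$ operations. If a declared leaf has fewer than $n'$ items, the algorithm stops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Let $P$ be the response distribution of the first model, and take $\alpha=1/3$. Theorem~\ref{thm:main} applies to $P$ with either model. The output equals each of the two hierarchies with probability at least $2/3$, so they coincide.
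\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Write $A=I_\ell\cap I_{\ell'}$.

(a) Let $\mu$ be the product measure for the factors in $I_\ell\cup I_{\ell'}$. Obtain $g_0\in\Lip(M)$ by integrating $g$ over the coordinates in $I_\ell\setminus A$ under $\mu$. Under $\mu$, it is the best predictor of $g$ from $\Theta_{\ell'}$. For every function $h$ of $\Theta_{\ell'}$, therefore,
\[
\E(g-g_0)^2\le\kappa\,\E_\mu(g-g_0)^2\le\kappa\,\E_\mu(g-h)^2\le\kappa^2\,\E(g-h)^2 .
\]

(b) We choose $\gamma$ first. Let $Z=\lambda_j^\top\Theta_\ell$, and obtain $Z'$ by redrawing $F_\ell$ from its conditional law given $F_{-\ell}$. Then $e(Y_j\mid F_{-\ell})=\frac12\E\{G_j(Z)-G_j(Z')\}^2$. Both $Z$ and $Z'$ are centred with variance at most $T^2\kappa^2$, and $Z-Z'$ is centred normal with variance at least $2\kappa^{-3}$. Hence there are $R_0,r_0>0$, depending only on $(T,\kappa)$, such that $|Z|,|Z'|\le R_0$ and $|Z-Z'|\ge r_0$ with probability at least $1/2$. This gives Condition~\ref{c:sep}(a) for $\gamma\le\omega(R_0)^2r_0^2/4$. The same argument, with the logistic function as $u_k$, gives Condition~\ref{c:sep}(b).

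For Condition~\ref{c:sep}(c), let $g_0=\E(g\mid F_A)$. The regression coefficients of any factor on $F_A$ have $\ell^1$ norm at most $\sqrt{\kappa T}$, so $g_0\in\Lip(\sqrt{\kappa T}M)$. Gebelein's inequality \citep[see][Chapter 10]{Janson} states that, for jointly normal vectors $U,V$ with largest canonical correlation $\varrho$, $\Var\E\{g(U)\mid V\}\le\varrho^2\Var g(U)$. The conditional covariance matrix of $F_{I_\ell\setminus A}$ has eigenvalues at most $T$ given $F_A$, and at least $1/\kappa$ given $\Theta_{\ell'}$. Thus $1-\varrho^2\ge1/(\kappa T)$ conditionally on $F_A$, and
\[
e(g\mid\Theta_{\ell'})\ge(\kappa T)^{-1}\E(g-g_0)^2 .
\]

This fixes $\gamma$ and hence $\varepsilon$. Choose $R$, depending only on $(T,\varepsilon)$, so that $\Omega_\ell=[-R,R]^{I_\ell}$ has probability at least $1-\varepsilon$. Each $f_j$ lies in $\Lip(T\kappa^2)$. For $\theta,\theta'\in\Omega_\ell$, at least two thirds of the items satisfy $|f_j(\theta)-f_j(\theta')|\ge\omega(T\kappa R)\|\theta-\theta'\|/\kappa$. A sufficiently large $L$ now gives both conditions. \qed

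\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

Fix a small $\eta>0$, to be chosen last, and take $n_1=\max\{n',\nu(L,\eta)\}$. Constants in $O(\sqrt\eta)$ depend only on $T$ and $L$. Split the sample into three equal parts, and use the first to find the hierarchy by Theorem~\ref{thm:main}. Draw $O\{\log(2J/\alpha)\}$ random sets of size $\nu(L,\eta)$ from each leaf. Since $\PP(\Theta_\ell\notin\Omega_\ell)=0$, Lemma~\ref{lem:acc} shows that each leaf has an $(L,\eta)$-accurate drawn set. As in Section~\ref{app:main}, the empirical law of the second part is within $\eta$ of the model on all sets of at most $2\nu(L,\eta)$ items. For $C$ large, each of these three statements fails with probability at most $\alpha/4$.

\emph{A distance between respondents.} For $j\in v_\ell$, consider all $[0,1]$-valued functions of $X_W$, where $W$ is a half of a drawn set of $\ell$ and $j\notin W$. Let $\hat Y_j$ be one with the least empirical squared error for $X_j$ in the second part. By accuracy and (E4), $\E(\hat Y_j-Y_j)^2\le5\eta$.

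Fix a leaf $\ell$. Write $\Theta=\Theta_\ell$, with its $d$ coordinates ordered from the top layer down. By Condition~\ref{c:unif}, $\Theta$ is uniform on $[0,1]^d$. Let a star denote an independent second respondent, and put
\[
\Delta=\frac1{|v_\ell|}\sum_{j\in v_\ell}|Y_j-Y_j^*|,\qquad\hat\Delta=\frac1{|v_\ell|}\sum_{j\in v_\ell}|\hat Y_j-\hat Y_j^*| .
\]
Condition~\ref{c:maj} and the bound on $\hat Y_j$ give
\begin{equation}\label{eq:dist}
\|\Theta-\Theta^*\|/(2L)\le\Delta\le L\|\Theta-\Theta^*\|,\qquad\E|\hat\Delta-\Delta|\le2\sqrt{5\eta}.
\end{equation}

\emph{The scoring rule.} For $t<d$, use C3 to choose a leaf $\ell_t$ that shares exactly the first $t$ factors with $\ell$. A \emph{candidate} is a map $\xi=\xi(X_S)\in[0,1]^d$, where $S$ is a drawn set of $\ell$ and all coordinates are multiples of $\sqrt\eta$. Let $w(\xi)$ be the Wasserstein-1 distance between the law of $\xi$ and the uniform law. The loss of a candidate is
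\[
w(\xi)+\E(\|\xi-\xi^*\|-2L\hat\Delta)_++\E(\hat\Delta-L\|\xi-\xi^*\|)_++\sum_{t<d}\min_{S'}e(\xi_t\mid X_{S'}),
\]
where $S'$ ranges over the drawn sets of $\ell_t$. Estimate the first and last terms from the second part of the sample. Estimate the middle terms by averaging over disjoint pairs in the third part. For fixed $\eta$, there are $O\{J\log(2J/\alpha)\}$ candidates in all. By Hoeffding's inequality, for $C$ large, all losses are estimated within $O(\eta)$ except with probability $\alpha/4$. Select a candidate with the least estimated loss. This takes polynomial time.

For an accurate $S$, rounding $\E(\Theta\mid X_S)$ gives a candidate within $O(\sqrt\eta)$ of $\Theta$ in $L^2$. Its loss is $O(\sqrt\eta)$, by \eqref{eq:dist}, (E1) and the accuracy of a drawn set of each $\ell_t$. The selected candidate $\xi$ therefore has loss $O(\sqrt\eta)$. By \eqref{eq:dist} and (E2), each of
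\begin{equation}\label{eq:four}
\begin{gathered}
w(\xi),\qquad e(\xi_t\mid\Theta_{\ell_t})\quad(t<d),\\
\E(\|\xi-\xi^*\|-2L^2\|\Theta-\Theta^*\|)_+,\qquad\E(\|\Theta-\Theta^*\|-2L^2\|\xi-\xi^*\|)_+
\end{gathered}
\end{equation}
is $O(\sqrt\eta)$.

\emph{Stability.} We claim that, for $\eta$ small enough in terms of $(T,L,\gamma,\delta)$, these bounds force every coordinate of $\xi$ to be within $\delta$ in $L^1$ of the same coordinate of $\Theta$ or of its reflection. This proves the theorem, because every factor belongs to some lineage.

If the claim fails, there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence along which $d$ is constant and the law of $(\Theta,\xi)$ converges weakly. Both marginals of the limit are uniform. By the second line of \eqref{eq:four}, any two points $(\theta,x)$ and $(\theta',x')$ of its support satisfy
\[
\|\theta-\theta'\|/(2L^2)\le\|x-x'\|\le2L^2\|\theta-\theta'\| .
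\]
The support is compact and projects onto both cubes. It is therefore the graph of a bi-Lipschitz bijection $h$ of $[0,1]^d$ that preserves Lebesgue measure. By weak convergence, $\E\|\xi-h(\Theta)\|^2\to0$, and hence $e(h_t(\Theta)\mid\Theta_{\ell_t})\to0$ by (E1). Extend $h_t$ to $\mathbb R^d$ by projecting its argument onto the cube. By Condition~\ref{c:sep}(c), the error of the best predictor of $h_t(\Theta)$ from the first $t$ coordinates also tends to zero. This error does not vary along the sequence, since $\Theta$ is always uniform. So it equals zero, and by continuity $h_t$ depends only on $\theta_1,\dots,\theta_t$.

It remains to show that a measure-preserving homeomorphism of the cube with this triangular form has $h_t\equiv\theta_t$ or $h_t\equiv1-\theta_t$ for each $t$. We use induction on $d$. Let $\bar h=(h_1,\dots,h_{d-1})$, which maps $[0,1]^{d-1}$ onto itself. For each $y$, the set
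\[
\bar h^{-1}(y)\times[0,1]=h^{-1}(\{y\}\times[0,1])
\]
is homeomorphic to an interval. Thus $\bar h^{-1}(y)$ is connected. It is a single point, because a product of two connected spaces, each with more than one point, has no cut point. So $\bar h$ is a measure-preserving triangular homeomorphism, and the induction hypothesis applies to it. For each $a\in[0,1]^{d-1}$, the map $h_d(a,\cdot)$ is continuous and injective, hence monotone. Since $h$ preserves measure and $\bar h$ is a bijection, this map preserves the uniform law for almost every $a$. It is then the identity or the reflection. By continuity and connectedness, the same choice holds for all $a$. This last argument also covers $d=1$. Together with $\E\|\xi-h(\Theta)\|^2\to0$, this contradicts the choice of the sequence. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All factors below have finite support, and $\Omega_\ell$ is the support of $\Theta_\ell$. Each response function is extended from this support to a $[0,1]$-valued function with the same Lipschitz constant. Condition~\ref{c:sep}(c) follows from Proposition~\ref{prop:ex}(a).

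\emph{Part (a).} This is a discrete analogue of the four-block example in the appendix of \citet{QCY}. Let $F_1,F_2,F_3$ be independent fair bits, and set
\[
(U_1,U_2,U_3,U_4)=(F_2,\ F_1+F_2,\ F_3,\ F_1+F_3)\pmod 2 .
\]
Take four equal blocks of items, and give the items of block $t$ the success probability $(1+2U_t)/4$. This is a bi-factor model whose leaves consist of blocks $\{1,2\}$ and $\{3,4\}$. Any two values of a lineage are separated by at least one of its two blocks, so Condition~\ref{c:maj} holds with fraction $1/2$. Condition~\ref{c:sep} holds with $\gamma=1/16$. The vector $(U_1,\dots,U_4)$ is uniform on the binary vectors of even weight, so it is exchangeable. The same distribution thus arises with leaves $\{1,3\}$ and $\{2,4\}$.

\emph{Part (b).} Choose $2^q$ vectors $p^{(i)}\in(0,1)^q$, one near each vertex of the cube, with distinct values in every coordinate. The corresponding product Bernoulli laws are near the point masses, so they form a basis of the signed measures on $\{0,1\}^q$. Let $\mu$ be their uniform mixture. For small $\beta>0$, the product laws of the vectors $p^{(i)}+\beta\mathbf 1$ also form a basis. By continuity, $\mu$ is a mixture of them with positive weights $w_i$.

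The first model has two leaves and no other factor. Its factors are independent and uniform on $\{1,\dots,2^q\}$, and the $j$th item of leaf $\ell$ has success probability $p_j^{(F_\ell)}$. The second model adds a fair bit $G$ as a general factor and has success probabilities $p_j^{(F_\ell)}+\beta G$. Given $G$, its leaf factors are independent. They are uniform if $G=0$ and have weights $w_i$ if $G=1$. Both models give the law $\mu\otimes\mu$. For small $\beta$, every item separates every pair of lineage values, and every combination of factor values has positive probability. So Conditions~\ref{c:maj} and~\ref{c:sep} hold for some $(L,\gamma)$.

\emph{Part (c).} Take two leaves and no other factor, with independent fair bits as factors and success probabilities $(1+2F_\ell)/4$. Under $P_0$, the first leaf has $\lfloor J/2\rfloor$ items. Under $P_i$, its $i$th item is moved to the second leaf. These models satisfy Conditions~\ref{c:maj}--\ref{c:size}. Even if $F$ is observed, the Kullback--Leibler divergence of $P_i$ from $P_0$ is at most $\frac12\log3<1$. By Fano's inequality, the average success probability over $i$ is at most $(N+\log2)/\log\lfloor J/2\rfloor$.

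\emph{Part (d).} We first construct a hierarchy that is invisible from small sets of item blocks. Take a complete binary tree with $T$ layers, whose factors are independent and uniform on the field $\mathbb F_7=\{0,\dots,6\}$. Give each leaf $30T$ blocks of $n'$ items. For a block $t$ of leaf $\ell$, set
\[
U_t=F_\ell+\sum_{k\in I_\ell\setminus\{\ell\}}a_{tk}F_k\pmod 7,
\]
and give its items the success probability $(1+U_t)/8$. Condition~\ref{c:sep} holds with $\gamma=1/16$. Choose the coefficients $a_{tk}$ independently and uniformly from $\mathbb F_7$.

Fix a leaf and a nonzero difference of lineage values in $\mathbb F_7^T$. Each block of the leaf detects this difference with probability at least $6/7$, independently of the others. By Hoeffding's inequality, fewer than $3/5$ of the blocks do so with probability at most $\exp(-3T)$. Since $2^{T-1}7^T\exp(-3T)<1/2$, Condition~\ref{c:maj} holds with $L=48$ with probability greater than $1/2$.

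Put $s=\lfloor T/(4\log T)\rfloor$, and consider a nontrivial linear combination of at most $s$ of the forms $U_t$. Suppose the leaves involved have $r$ ancestors in all, so that $r\ge T-1$. The coefficients of these $r$ factors are independent and uniform. The combination therefore vanishes identically with probability at most $7^{-r}$. At most $3^r$ sets of leaves have $r$ ancestors, since such a set is determined by recording, in depth-first order, whether it lies below the left child, the right child or both children of each ancestor. Each set of at most $s$ leaves carries at most $(1+180Ts)^s$ of the combinations. So some combination vanishes with probability at most
\[
(1+180Ts)^s\sum_{r\ge T-1}(3/7)^r .
\]
For large $T$ this is less than $1/2$, because the first factor is at most $\exp(3T/4)$ and $\log(7/3)>3/4$. We can therefore fix coefficients for which Conditions~\ref{c:maj}--\ref{c:size} hold and any $s$ of the variables $U_t$ are independent and uniform. Let $B=30T\,2^{T-1}$ be the number of blocks.

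We now use the orthogonality argument of \citet{Blum}. Let $J=Dn'$, with the items divided into $D$ blocks. Under $P_0$, every block is a leaf without ancestors, with its own independent uniform factor $U_t$. For a set $Z$ of $B$ blocks, obtain $P_Z$ by placing the tree constructed above on $Z$. All these models satisfy the conditions. The likelihood ratio $R_Z=dP_Z/dP_0$ depends only on the blocks in $Z$. It is at most $7^B$, so $\E_0(R_Z-1)^2\le7^B$.

Suppose $|Z\cap Z'|\le s$. Under $P_0$, given the responses in $Z\cap Z'$, the ratios $R_Z$ and $R_{Z'}$ are independent with conditional mean $1$. Hence $R_Z-1$ and $R_{Z'}-1$ are orthogonal. A greedy choice gives a family $\mathcal Z$ with pairwise intersections of size at most $s$ and
\[
|\mathcal Z|\ge\frac{\binom DB}{\binom B{s+1}\binom{D-s-1}{B-s-1}}=\frac{\binom D{s+1}}{\binom B{s+1}^2}.
\]
By Bessel's inequality, every query $\phi$ satisfies $\sum_{Z\in\mathcal Z}(\E_Z\phi-\E_0\phi)^2\le7^B$. So $\E_0\phi$ is a valid answer under $P_Z$ for all but at most $7^B/\tau^2$ members of $\mathcal Z$.

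Suppose an algorithm makes fewer than $\tau^2|\mathcal Z|/(3\cdot7^B)$ queries. Choose $Z$ uniformly from $\mathcal Z$, and answer with $\E_0\phi$ whenever this is valid. With probability greater than $2/3$, the run coincides with the run under $P_0$. That run outputs the hierarchy of $P_0$ with probability at least $2/3$. The algorithm therefore outputs the hierarchy of $P_Z$ with probability less than $2/3$. Since $|\mathcal Z|$ is at least a constant multiple of $J^{s+1}$ for large $D$, and $s+1>T/(4\log T)$, the result follows. \qed

\end{document}
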